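# Sharp Phase Transitions for Encoded Optimization without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encoded optimization protects a distributed least-squares computation from slow workers by replacing $n$ data points with $m$ random linear combinations. Experiments show an abrupt change from failure to success as $m$ grows, but the general theory of such transitions needs a convex constraint and no stragglers. We remove both restrictions for Gaussian encoding of noiseless data, where success means that the true parameter remains the unique global solution. For any closed constraint set and any number $s$ of adversarially erased rows, the transition occurs in a window of width $O(\sqrt{\mu_s})$ around a threshold $\mu_s$. The thresholds obey $\mu_0+s\le\mu_s\le\mu_0+Cs\log(e+\mu_0/s)$, and both bounds are attained, the second up to the value of $C$. For $s=0$ we also find the sharp constant: as $v=2\mu_0(1-\mu_0/n)\to\infty$, every limiting transition profile at scale $\sqrt v$ is a 1-Lipschitz image of the standard Gaussian law. Circular cones therefore have asymptotically the widest transition of all sets. These results hold for every nontrivial increasing Borel property of subspaces of $\mathbb R^n$.

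## 1 Introduction

Large learning problems are solved on many machines at once, and the slowest machines, called stragglers, often determine the running time [8]. Coded computing adds redundancy so that the computation can proceed without them [15, 24]. In *encoded optimization* [12] the redundancy is placed in the data. Workers receive random linear combinations of the examples, and late replies are ignored.

Avestimehr, Mousavi Kalan and Soltanolkotabi [3] analyzed this scheme with an arbitrary, possibly nonconvex, constraint. They showed that a load of $m\ge c(m_0+s)$ Gaussian combinations suffices against $s$ straggling rows, where $m_0$ is essentially the squared Gaussian width of a descent cone. Their experiments display something stronger: a curve in the $(s,m)$ plane with near-certain success on one side and near-certain failure on the other.

For a convex constraint and no stragglers, such transitions are explained by Amelunxen, Lotz, McCoy and Tropp [2]. Their argument uses convexity in an essential way. For a nonconvex constraint the Gaussian width gives only a sufficient condition, which can be far from necessary. Stragglers cause a similar difficulty even for convex constraints, because failure becomes a union over exponentially many erasure patterns. Does every constraint have a sharp transition? How far can stragglers move it? How wide can it be?

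Our contributions, all for Gaussian encoding, are the following.

- We prove a transition of width $O(\sqrt{\mu_s})$ for every closed constraint set and every number of adversarial stragglers. The constants are absolute.
- We prove that stragglers have an additive cost. The baseline is the exact straggler-free threshold of the given instance, with coefficient one.
- Without stragglers, we classify all limiting transition profiles of increasing properties of subspaces. None is wider than the Gaussian profile of a circular cone.

We do not give a closed formula for the threshold of a general constraint. For nonconvex constraints our results concern global solutions, and we make no claim about computing them efficiently.

## 2 Problem formulation

### 2.1 Setting

Let $X\in\mathbb R^{n\times d}$ be any feature matrix, and let $y=X\theta^*$. Prior knowledge is expressed by a closed set $\mathcal K\subset\mathbb R^d$, for example a sublevel set of a regularizer. We assume that $\mathcal K$ contains $\theta^*$ and at least one other point, and that $\theta^*$ is the only minimizer of $\|y-X\theta\|$ over $\mathcal K$. Then
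$$\mathcal T=\{X(\theta-\theta^*):\theta\in\mathcal K,\ \theta\ne\theta^*\}$$
is a nonempty $\sigma$-compact subset of $\mathbb R^n\setminus\{0\}$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $P_E$ for the Euclidean projection onto $E$, $Z$ for a standard normal variable, and $\Phi$ for its distribution function.

### 2.2 The Encoded Optimization Framework

Let $a_1,a_2,\dots$ be independent $\mathcal N(0,I_n)$ vectors. The encoding matrix $A$ has rows $a_1,\dots,a_m$, and the rows of $(AX,Ay)$ are divided among the workers. If the rows in $S\subset[m]$ straggle, the remaining problem is
$$\min_{\theta\in\mathcal K}\ \|A_{S^c}(y-X\theta)\|^2. \tag{2.1}$$
We say that the encoding *tolerates $s$ stragglers* if $\theta^*$ is the unique solution of (2.1) for every $S$ with $|S|\le s$. Equivalently,
$$\operatorname{span}(a_i:i\in[m]\setminus S)^\perp\cap\mathcal T=\emptyset\qquad\text{whenever }|S|\le s. \tag{2.2}$$

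For convex constraints this is exactly the condition for convergence of the encoded projected gradient iterations of [3],
$$\theta_{\tau+1}=P_{\mathcal K}\big(\theta_\tau-\gamma X^TA_{S_\tau^c}^TA_{S_\tau^c}(X\theta_\tau-y)\big). \tag{2.3}$$

**Proposition 1.** *Let $\mathcal K$ be convex and $0<\gamma<2/\|AX\|^2$. The iterations (2.3) converge to $\theta^*$ from every starting point, under every sequence with $|S_\tau|\le s$, if and only if (2.2) holds.*

### 2.3 Fundamental Resource Trade-offs

Following [3], we call $m$ the *computational load* and $s$ the *straggler toleration*. We study three trade-offs.

- **Reliability vs. Computational Load.** How many rows separate near-certain failure from near-certain success?
- **Computational Load vs. Straggler Toleration.** How many extra rows does a given instance need in order to tolerate $s$ stragglers?
- **Reliability vs. Prior Knowledge.** Which constraints have the slowest transition, and which transition profiles can occur?

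## 3 Main Results

The only feature of (2.2) that we use is that enlarging the span can only help.

**Definition 1 (Increasing Property).** An *increasing property* is a family $\mathcal P$ of linear subspaces of $\mathbb R^n$, Borel in each Grassmannian, such that $\{0\}\notin\mathcal P$, $\mathbb R^n\in\mathcal P$, and every subspace containing a member of $\mathcal P$ belongs to $\mathcal P$.

Condition (2.2) corresponds to $\mathcal P_{\mathcal T}=\{E:E^\perp\cap\mathcal T=\emptyset\}$, which is Borel because $\mathcal T$ is $\sigma$-compact.

**Definition 2 (Critical Load and Threshold).** A finite list of vectors is *$s$-good* if its span belongs to $\mathcal P$ after the deletion of any $s$ or fewer entries. The *critical load* $M_s$ is the least $m$ for which $(a_1,\dots,a_m)$ is $s$-good. The *threshold* is $\mu_s=\mathbb E M_s$.

Almost surely $s+1\le M_s\le s+n$. For $\mathcal P=\mathcal P_{\mathcal T}$, load $m$ tolerates $s$ stragglers exactly when $m\ge M_s$.

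**Theorem 1 (Sharp transition).** *For every $n$, every increasing property, every integer $s\ge0$ and every $t\ge0$,*
$$\mathbb P\{|M_s-\mu_s|\ge t\}\le2\exp\Big(-\frac{ct^2}{\mu_s+t}\Big). \tag{3.1}$$
*In particular $\operatorname{Var}(M_s)\le C\mu_s$. When $s=0$, the quantity $\mu_0$ on the right-hand sides may be replaced by $\min(\mu_0,n+1-\mu_0)$.*

**Theorem 2 (Cost of stragglers).** *For every increasing property and all integers $s\ge0$ and $r\ge1$,*
$$r\le\mu_{s+r}-\mu_s\le Cr\log(e+\mu_s/r).$$

**Theorem 3 (Shape of the transition).** *Consider a sequence of dimensions $n$ and increasing properties for which $v:=2\mu_0(1-\mu_0/n)\to\infty$. Put $T=(M_0-\mu_0)/\sqrt v$.*

*(a) The laws of $T$ are tight. Every subsequential limit is the law of $f(Z)$ for some nondecreasing 1-Lipschitz function $f$ with $\mathbb Ef(Z)=0$. Moreover,*
$$\operatorname{Var}(M_0)\le(2+o(1))\,\mu_0(1-\mu_0/n).$$

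*(b) Conversely, let $f$ be any such function, and let $(n,k)$ be any sequence with $k(1-k/n)\to\infty$. There are increasing properties with $\mu_0=k+o(\sqrt v)$ for which $T\to f(Z)$ in law. For $f(z)=z$ one can take $\mathcal P_{\mathcal T}$ with $\mathcal T$ a circular cone without its apex.*

**Remark 1 (Related work).** Phase transitions for polyhedral constraints were studied by Donoho and Tanner [9]. For a convex cone of statistical dimension $\delta$, the transition has width $O(\sqrt\delta)$ [2]. The associated intrinsic volume distribution has variance at most $2\min(\delta,n-\delta)$ [17], and is asymptotically Gaussian when its variance diverges [10]. These results rest on conic integral geometry. The Gaussian comparison approach [11, 25] and its universality extensions [21] prove success for general sets, but need convexity to prove failure. Recent work on nonconvex sets still notes that only one-sided statements are available [7]. Concentration of $\min_x\|Ax\|$ does not settle the matter, since it cannot distinguish a small minimum from zero.

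Theorem 1 recovers the window of [2] for all sets and extends it to stragglers. To our knowledge, even a window of width $o(\mu_0)$ was not known in this generality. Theorem 3 gives the sharp constant at every ratio $\mu_0/n$.

**Remark 2 (Computational Load vs. Straggler Toleration).** Theorem 2 gives
$$\mu_s\le(1+\varepsilon)\mu_0+Cs\log(e/\varepsilon)\qquad\text{for all }\varepsilon\in(0,1).$$
Gordon's theorem [11] gives $\mu_0\le(\omega+C)^2$, where $\omega$ is the Gaussian width of $\{x/\|x\|:x\in\mathcal T\}$. Thus, for exact recovery, the term $cm_0$ of [3] is replaced by essentially the true threshold.

If stragglers arrive in whole blocks held by $L$ workers, there are at most $2^L$ patterns. A union bound in (3.1) then shows that $m-s\ge\mu_0+C(\sqrt{\mu_0L}+L)$ suffices with probability at least $1-e^{-L}$. For $L\ll\mu_0$ the boundary is therefore the line $m=\mu_0+s$ to first order.

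**Remark 3 (Other increasing properties).** The theorems apply to each of the following properties of $E$ whenever it is nontrivial.

- Measurements spanning $E$ recover *all* $k$-sparse vectors by $\ell_p$ minimization, for fixed $0<p\le1$.
- The stability bound $\|P_Ex\|\ge\alpha\|x\|$ holds for all $x\in\mathcal T$.
- The affine space $\theta_0+E$ meets a given closed sublevel set of a loss. Transitions of this kind have been observed when neural networks are trained in random subspaces [14].
- The ratio of the maximum to the minimum of a given norm on the unit sphere of $E$ exceeds a given number. The critical dimension in the randomized Dvoretzky theorem [18] therefore fluctuates by at most a constant times its square root, for every norm and every distortion.

For increasing families of finite sets, the window can be as wide as the threshold itself [6]. For subspaces over finite fields, see [22].

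**Remark 4 (Method).** We measure the value of a row by the expected number of later rows that it saves. This value is nonnegative and has mean one. The main observation is that, without stragglers, invariance under mixing of the rows forces it to be close to a quadratic polynomial. A nonnegative quadratic polynomial of mean one has variance at most that of $Z^2$.

Several supporting ideas come from elsewhere. The expected remaining time was used as a potential for increasing processes by Aldous [1]. Replacing one constraint by several fresh ones is familiar from the perceptron [23, 26, 19]. Averages over random subspaces were combined with hypercontractivity by Klartag and Regev [13]. The last step of Theorem 3 follows the martingale proof of Bobkov's inequality [5] given by Barthe and Maurey [4].

## 4 Examples

We illustrate the results with cases that can be computed directly.

- **Subspaces and sparsity.** If $\mathcal T\cup\{0\}$ is a $k$-dimensional subspace, then $M_s=k+s$ almost surely. This attains the lower bound of Theorem 2. If $X$ has orthonormal columns, $\mathcal K$ is the set of $k$-sparse vectors with $1\le k<d$, and $\theta^*$ has $k$ nonzero entries, then $M_s=k+1+s$ by general position. Here $\omega^2$ has order $k\log(ed/k)$, so the Gaussian width does not locate the threshold.

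- **Convex cones.** If $\mathcal T\cup\{0\}$ is a closed convex cone other than a subspace, summing the Crofton formula in [2] gives $\mu_0=\delta+\frac12$. So $\mu_0$ extends the statistical dimension to general sets.

- **Circular cones.** For $1\le t<n$ let $\mathcal T=\{x\ne0:x_1\ge\sqrt{1-t/n}\,\|x\|\}$. Then $\mathcal P_{\mathcal T}=\{E:n\|P_Ee_1\|^2>t\}$. These cones show that the logarithm in Theorem 2 is needed.

  Fix $t$ and $s\ge1$, and let $n\to\infty$. If $g_i$ is the first coordinate of $a_i$, then $n\|P_{\operatorname{span}(a_i:i\in J)}e_1\|^2\to\sum_{i\in J}g_i^2$ for each finite $J$. Hence $M_s$ converges in law to the first time $\tau_s$ at which $\sum_{i\le m}g_i^2$, with its $s$ largest terms removed, exceeds $t$. The means converge by Theorem 1.

  By Wald's identity, $\mathbb E\tau_s$ is at least $t$ plus the expected sum of the removed terms. By Markov's inequality, $\tau_s\ge s+t/2$ with probability at least $1/2$. The $s$ largest of $N\ge s$ squared Gaussians sum to at least $cs\log(eN/s)$ with probability at least $3/4$. Finally, $t\le\mathbb E\tau_0\le t+3$ by Wald's identity and Lorden's bound on the overshoot [16]. Together with $\tau_s\ge\tau_0+s$, these facts give $\mu_s-\mu_0\ge cs\log(e+\mu_0/s)$ for large $n$.

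- **A non-Gaussian profile.** The union of the circular cone with $t=k$ and a $k$-dimensional subspace (without the origin) has critical load equal to the larger of the two critical loads. By Theorem 3(b), its limiting profile is the centered law of $\max(Z,0)$.

- **Randomized DCT encoders.** Suppose $X$ has independent $\mathcal N(0,1)$ entries, as in the experiments of [3], and $A$ is independent of $X$ with $m\le n$ orthonormal rows. Then $AX$ has independent $\mathcal N(0,1)$ entries, so our theorems apply in $\mathbb R^d$, with the probability also taken over $X$. Those experiments use random stragglers and finitely many iterations, so their curve need not equal the worst-case curve $\mu_s$.

## 5 Proofs

### 5.1 Proof of Theorem 1

Fix $\mathcal P$ and $s$. For a finite list $B$, let $N(B)$ be the least $j\ge0$ such that $B_j=(B,a_1,\dots,a_j)$ is $s$-good. Put $h(B)=\mathbb EN(B)$. If $B$ is not $s$-good, define the *value* of a row $a$ by
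$$w_B(a)=h(B)-h(B,a).$$
Appending a vector preserves $s$-goodness, and $h(B)=1+\mathbb Eh(B,a_1)$. Therefore
$$w_B\ge0,\qquad \mathbb Ew_B(a_1)=1. \tag{5.1}$$
The function $w_B$ is Borel and depends on $a$ only through its span.

Fix a list $B$ that is not $s$-good, and write $N=N(B)$ and $h=h(B)\ge1$. Put $W_i=w_{B_{i-1}}(a_i)$ for $i\le N$, and $W_i=1$ for $i>N$. Each $W_i$ is nonnegative and has conditional mean one given $\mathcal F_{i-1}=\sigma(a_1,\dots,a_{i-1})$. The sum $W_1+\dots+W_m$ telescopes. It equals $h+m-N$ if $N\le m$, and $h-h(B_m)\le h-1$ otherwise. Thus
$$\{N\le m\}=\{W_1+\dots+W_m\ge h\}. \tag{5.2}$$

The following lemma is proved in the Appendix.

**Lemma 1.** *For every increasing property, every $s$, and every list $B$ that is not $s$-good,*
$$\mathbb P\{w_B(a_1)\ge x\}\le e^{1-cx}\qquad(x\ge0).$$

By Lemma 1 and (5.1), $\mathbb E[e^{u(W_i-1)}\mid\mathcal F_{i-1}]\le e^{Cu^2}$ for $|u|\le c$. Apply Chernoff's bound to (5.2), with $|u|$ a small constant multiple of $|m-h|/(m+h)$. For integers $m\ge0$ this gives
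$$\left.\begin{array}{ll}\mathbb P\{N\le m\},& m\le h\\ \mathbb P\{N>m\},& m\ge h\end{array}\right\}\ \le\ \exp\Big(-\frac{c(m-h)^2}{m+h}\Big). \tag{5.3}$$
Consequently $\operatorname{Var}N(B)\le Ch(B)$ for every list $B$.

Take $B$ empty. For $t\ge2$, (3.1) follows from (5.3) with $m=\lfloor\mu_s-t\rfloor$ and $m=\lceil\mu_s+t\rceil-1$. For $t<2$ it is trivial once $c$ is small.

Now let $s=0$ and $E_j=\operatorname{span}(a_1,\dots,a_j)$. The flags $(E_j)_{j\le n}$ and $(E_{n-j}^\perp)_{j\le n}$ have the same law. The *dual property* $\{E:E^\perp\notin\mathcal P\}$ is increasing, and the second flag enters it at time $n+1-M_0$. Applying (3.1) to the dual property proves the last assertion. ∎

### 5.2 Proof of Theorem 2

Deleting the last $r$ rows shows that $M_{s+r}\ge M_s+r$. For the upper bound write $\mu=\mu_s$, fix an integer $k\ge4r$, and put
$$q_m=\mathbb P\{M_s\le m,\ M_{s+r}>m+k\}.$$
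Then $\sum_{m\ge0}q_m=\mathbb E(M_{s+r}-M_s-k)_+$.

If $M_{s+r}>m+k$, there is a set $J\subset[m+k]$ of size $r$ such that the rows indexed by $[m+k]\setminus J$ are not $s$-good. Fix $J$ and condition on the list $B$ of rows indexed by $[m]\setminus J$. For the event in question, appending the at most $r$ rows in $J\cap[m]$ must make $B$ $s$-good. Appending the at least $k-r$ rows in $\{m+1,\dots,m+k\}\setminus J$ must not. These two groups are independent, so the conditional probability is at most
$$\mathbb P\{N(B)\le r\}\cdot\mathbb P\{N(B)>k-r\}.$$
This is zero if $B$ is $s$-good. Otherwise (5.3) bounds the first factor by $e^{-ck/12}$ when $h(B)\ge k/2$, and the second by $e^{-ck/24}$ when $h(B)<k/2$.

When $m>2\mu$ we use instead the bound $\mathbb P\{M_s>m+k-r\}\le e^{-c(m+k)/8}$, also from (5.3). Put $b_m=k+(m-2\mu)_+$. A union bound over $J$ gives, for an absolute constant $c_1\in(0,1]$,
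$$q_m\le\binom{m+k}{r}e^{-c_1b_m}.$$
Since $m+k\le2\mu+b_m$ and $1+x\le(2/c_1)e^{c_1x/2}$ for $x\ge0$,
$$\binom{m+k}{r}\le\big[e(1+2\mu/r)(1+b_m/r)\big]^r\le\big[C(1+\mu/r)\big]^re^{c_1b_m/2}.$$
Also $\sum_me^{-c_1b_m/2}\le C(1+\mu)e^{-c_1k/2}$ and $1+\mu\le(1+\mu/r)^r$. Hence
$$\sum_mq_m\le\big[C(1+\mu/r)\big]^{2r}e^{-c_1k/2}.$$
For $k=\lceil C'r\log(e+\mu/r)\rceil$ with $C'$ large, this is at most one. Therefore $\mu_{s+r}-\mu_s\le k+1$. ∎

### 5.3 Proof of Theorem 3

Write $M=M_0$ and $\mu=\mu_0$. We need a sharp bound on the effect of one row, which is also proved in the Appendix.

**Lemma 2.** *Consider an increasing property in $\mathbb R^n$ with critical load $M=M_0$ and threshold $h\le2n/3$. Let $\varphi:\mathbb Z\to\mathbb R$ have increments $\Delta_j=\varphi(j+1)-\varphi(j)$ with $0\le\Delta_j\le1$ and $|\Delta_{j+1}-\Delta_j|\le h^{-1/2}$. Then*
$$\operatorname{Var}\big(\mathbb E[\varphi(M)\mid a_1]\big)^{1/2}\le\sqrt2\,(1-h/n)\,\mathbb E\Delta_M+Ch^{-1/4}.$$

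**Part (a).** Passing to the dual property replaces $T$ by $-(1+o(1))T$, and the proposed class of limits is closed under negation. We may therefore assume $\mu\le(n+1)/2$, so that $v\asymp\mu$. By Theorem 1 the variables $T^2$ are uniformly integrable. Pass to a subsequence along which $T\to T_\infty$ in law.

Let $I=\Phi'\circ\Phi^{-1}$, so that $II''=-1$ on $(0,1)$. Let $\psi$ be smooth and nondecreasing, with bounded first and second derivatives and with values in a compact subinterval of $(0,1)$. We claim that
$$I\big(\mathbb E\psi(T_\infty)\big)\le\mathbb E\sqrt{I(\psi(T_\infty))^2+\psi'(T_\infty)^2}. \tag{5.4}$$
In the proof of this claim, constants may depend on $\psi$.

Define the martingales $U_i=\mathbb E[\psi(T)\mid\mathcal F_i]$ and $V_i=\mathbb E[\psi'(T)\mid\mathcal F_i]$. Put $i_*=\lfloor\mu-2\mu^{2/3}\rfloor$ and
$$t_0=0,\qquad t_{i+1}-t_i=\frac2v\Big(\frac{n-\mu}{n-i}\Big)^2\quad(0\le i<i_*).$$
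These increments are $O(1/\mu)$, and summing them gives $t_{i_*}\to1$.

*Size of the increments.* If the same future rows are appended to $B$ and to $(B,a)$, then $N(B,a)\le N(B)$, and the difference has mean $w_B(a)$. Since $\psi$ and $\psi'$ are Lipschitz,
$$|U_{i+1}-U_i|+|V_{i+1}-V_i|\le C(1+W_{i+1})/\sqrt\mu. \tag{5.5}$$
By Lemma 1, the conditional second and third moments of these increments are $O(\mu^{-1})$ and $O(\mu^{-3/2})$.

*Conditional variance.* For $i<i_*$ let $\mathcal G_i$ be the event $|\mathbb E[M\mid\mathcal F_i]-\mu|\le\mu^{2/3}$. By Chebyshev's inequality, $\mathbb P(\mathcal G_i^c)\le C\mu^{-1/3}$. On $\mathcal G_i$ we have $M>i$. The variable $M-i$ is then the critical load of the property $\{F\subset E_i^\perp:E_i+F\in\mathcal P\}$ in dimension $n-i$. For large $\mu$, its threshold $h_i=\mathbb E[M\mid\mathcal F_i]-i$ satisfies
$$\mu^{2/3}\le h_i\le\min\{2\mu,\ 2(n-i)/3\},\qquad 1-\frac{h_i}{n-i}=(1+o(1))\frac{n-\mu}{n-i}.$$
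Apply Lemma 2 to a small constant multiple of $j\mapsto\sqrt v\,\psi((i+j-\mu)/\sqrt v)$. On $\mathcal G_i$, uniformly in $i$, it gives
$$\operatorname{Var}(U_{i+1}\mid\mathcal F_i)\le V_i^2(t_{i+1}-t_i)+o(1/\mu).$$
Using (5.5) on $\mathcal G_i^c$, we conclude that
$$\sum_{i<i_*}\mathbb E\big(\operatorname{Var}(U_{i+1}\mid\mathcal F_i)-V_i^2(t_{i+1}-t_i)\big)_+\to0. \tag{5.6}$$

*An approximate submartingale.* Let $G(u,b,t)=\sqrt{I(u)^2+tb^2}$. It is smooth and bounded away from zero on the relevant compact set, and $\partial_tG=b^2/(2G)$. Let $\dot G$ and $\ddot G$ denote its derivatives in a direction $(\alpha,\beta)$ of the $(u,b)$ plane. Then
$$G\ddot G=-\alpha^2+I'(u)^2\alpha^2+t\beta^2-\dot G^2\ge-\alpha^2,$$
because $\dot G^2=(II'\alpha+tb\beta)^2/G^2\le I'^2\alpha^2+t\beta^2$ by Cauchy–Schwarz. With $G_i=G(U_i,V_i,t_i)$, Taylor's formula and (5.5) give
$$\mathbb E[G_{i+1}-G_i\mid\mathcal F_i]\ge\frac{V_i^2(t_{i+1}-t_i)-\operatorname{Var}(U_{i+1}\mid\mathcal F_i)}{2G_i}-C\mu^{-3/2}.$$
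Summing and using (5.6), we obtain $I(\mathbb E\psi(T))=G_0\le\mathbb EG_{i_*}+o(1)$.

Finally, $\mathbb E\operatorname{Var}(M\mid\mathcal F_{i_*})\le C\,\mathbb E(M-i_*)_+=O(\mu^{2/3})=o(v)$. Hence $U_{i_*}-\psi(T)$ and $V_{i_*}-\psi'(T)$ tend to zero in $L^2$. This proves (5.4).

*Identification of the limit.* By continuity, (5.4) extends to $\psi(z)=\Phi((z-x)/\varepsilon)$, for which $I(\psi)=\varepsilon\psi'$. Let $H_\varepsilon$ be the distribution function of $T_\infty+\varepsilon Z$, with $Z$ independent of $T_\infty$. Then (5.4) reads
$$I(H_\varepsilon(x))\le\sqrt{1+\varepsilon^2}\,H_\varepsilon'(x).$$
So $f_\varepsilon=H_\varepsilon^{-1}\circ\Phi$ is increasing and $\sqrt{1+\varepsilon^2}$-Lipschitz, and $f_\varepsilon(Z)$ has distribution function $H_\varepsilon$. The medians $f_\varepsilon(0)$ stay bounded as $\varepsilon\to0$. By Arzelà–Ascoli there is a nondecreasing 1-Lipschitz $f$ such that $f(Z)$ has the law of $T_\infty$. Uniform integrability gives $\mathbb Ef(Z)=0$. It also gives the variance bound, since $\operatorname{Var}f(Z)\le1$.

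**Part (b).** Let $v_k=2k(1-k/n)$. For a subspace $E$ put
$$\xi(E)=\frac{\dim E-k}{\sqrt{v_k}},\qquad\zeta(E)=\frac{n\|P_Ee_1\|^2-k}{\sqrt{v_k}},$$
and define $\mathcal P=\{E:\xi(E)\ge f(\xi(E)-\zeta(E))\}$. The function $\xi-f(\xi-\zeta)$ is nondecreasing in both arguments. Since $\sqrt{v_k}=o(\min(k,n-k))$, eventually $\{0\}\notin\mathcal P$ and $\mathbb R^n\in\mathcal P$. So $\mathcal P$ is an increasing property.

The variable $\|P_{E_m}e_1\|^2$ has the $\mathrm{Beta}(m/2,(n-m)/2)$ law. For $m=\lfloor k+x\sqrt{v_k}\rfloor$ it follows that $\xi(E_m)-\zeta(E_m)\to Z$ in law. Hence $(M-k)/\sqrt{v_k}\to f(Z)$ in law.

By Theorem 1, a median of $M$ lies within $C\sqrt{\min(\mu,n+1-\mu)}$ of $\mu$. This forces $\mu-k=O(\sqrt{v_k})$ and $v/v_k\to1$. Uniform integrability and $\mathbb Ef(Z)=0$ then give $\mu=k+o(\sqrt v)$. For $f(z)=z$ the property is $n\|P_Ee_1\|^2\ge k$, which agrees up to null sets with the circular cone of Section 4. ∎

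### 5.4 Proof of Proposition 1

Put $e_\tau=\theta_\tau-\theta^*$. Since $P_{\mathcal K}$ is nonexpansive,
$$\|e_{\tau+1}\|^2\le\|e_\tau\|^2-\gamma(2-\gamma\|AX\|^2)\,\|A_{S_\tau^c}Xe_\tau\|^2.$$
So the iterates are bounded and $\min_{|S|\le s}\|A_{S^c}Xe_\tau\|\to0$. Every limit point lies in $\mathcal K$, and hence equals $\theta^*$ under (2.2). If (2.2) fails for some $S$, a second solution of (2.1) is a fixed point of (2.3) under the constant sequence $S_\tau=S$. ∎

## Appendix

Here we prove Lemmas 1 and 2. Norms of functions are $L^2$ norms under the standard Gaussian measure on $\mathbb R^n$. We write $f^{(r)}$ for the Hermite component of $f$ of degree $r$. An even function decomposes orthogonally as $f=\mathbb Ef+f^{(2)}+f^{(\ge4)}$.

### A.1 Two facts about Hermite expansions

Let $A$ have rows $a_1,\dots,a_j$. For $\psi\in L^2$ define
$$R_j\psi(A)=\int_{\mathbb S^{j-1}}\psi(A^Tu)\,du,$$
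with respect to the uniform probability measure. For unit vectors $u,u'$, the vectors $A^Tu$ and $A^Tu'$ are standard Gaussian with correlation $\rho=\langle u,u'\rangle$. When $u$ and $u'$ are independent and uniform, $\rho$ is distributed as one coordinate of a uniform point of $\mathbb S^{j-1}$. It is symmetric, and
$$\mathbb E\rho^2=\frac1j,\qquad\mathbb E\rho^4=\frac3{j(j+2)},\qquad\mathbb Ee^{x\rho}\le e^{x^2/(2j)}. \tag{A.1}$$

**Lemma 3.** *Let $F$ be a function of $\operatorname{span}(a_1,\dots,a_j)$ with variance $\sigma^2$, and let $f(a)=\mathbb E[F\mid a_1=a]$. Then $f$ is even, and*
$$\|f^{(2)}\|\le\sigma/\sqrt j,\qquad\|f^{(\ge4)}\|\le\sqrt3\,\sigma/j.$$

*Proof.* Both $F$ and the law of $A$ are invariant under $A\mapsto OA$ for orthogonal $O$. Thus $f$ is even, and $\mathbb E[f(a_1)\psi(a_1)]=\mathbb E[F\,R_j\psi]$. By Mehler's formula,
$$\mathbb E(R_j\psi)^2=\sum_r\mathbb E[\rho^r]\,\|\psi^{(r)}\|^2.$$
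Take $\psi=f^{(2)}$ or $\psi=f^{(\ge4)}$. In both cases $R_j\psi$ has mean zero, so Cauchy–Schwarz gives $\|\psi\|^2\le\sigma\,(\mathbb E(R_j\psi)^2)^{1/2}$. Now use (A.1), and $\mathbb E\rho^r\le\mathbb E\rho^4$ for $r\ge4$. ∎

**Lemma 4.** *Let $f\in L^2$ be even and nonnegative, with $\|f^{(\ge4)}\|\le\varepsilon$. Then*
$$\|f^{(2)}\|\le\sqrt2\,\big(\sqrt{\mathbb Ef+\varepsilon}+\sqrt\varepsilon\big)^2.$$

*Proof.* After a rotation, $f^{(2)}(x)=\sum_i\beta_i(x_i^2-1)$. Thus $\|f^{(2)}\|=\sqrt2\,|\beta|$, where $|\beta|$ is the Euclidean norm. We may assume $\beta\neq0$.

For $0<t<1$, let $\psi$ be the density, relative to the standard Gaussian measure, of the centered Gaussian law with independent coordinates of variances $1-t\beta_i/|\beta|$. Direct integration gives
$$\mathbb E[f^{(2)}\psi]=-t|\beta|,\qquad\|\psi\|^2=\prod_i\big(1-t^2\beta_i^2/|\beta|^2\big)^{-1/2}\le(1-t^2)^{-1/2}.$$
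In particular $\|\psi\|\le1/(1-t)$. Since $f\ge0$,
$$0\le\mathbb E[f\psi]\le\mathbb Ef-t|\beta|+\frac{\varepsilon}{1-t}.$$
Hence $|\beta|\le(\mathbb Ef+\varepsilon)/t+\varepsilon/(1-t)$. Take the infimum over $t$. ∎

For an increasing property with critical load $M=M_0$, we use the notation
$$p_j=\mathbb P\{M\le j\},\qquad\sigma_j^2=p_j(1-p_j),\qquad x_j(a)=\mathbb P\{E_j\in\mathcal P\mid a_1=a\}.$$
Lemma 3 applies to $x_j$ with $\sigma=\sigma_j$.

### A.2 Proof of Lemma 1

From Section 5 we use only (5.1) and (5.2).

**Step 1: a second moment bound when $s=0$.** Replacing $\mathcal P$ by $\{E:\operatorname{span}B+E\in\mathcal P\}$, we may take $B$ empty. Write $w=w_B$ and $\mu=\mathbb EM\ge1$. Since $M=\sum_{j\ge0}\mathbf 1\{M>j\}$,
$$w(a)-1=\mu-\mathbb E[M\mid a_1=a]=\sum_{j\ge1}\big(x_j(a)-p_j\big).$$
Markov's inequality gives $1-p_j\le\mu/j$. Applied to (5.2), it also gives $p_j\le j/\mu$. By Lemma 3,
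$$\|w^{(\ge4)}\|\le\sqrt3\sum_{j\ge1}\frac1j\min\Big(\frac j\mu,\frac\mu j\Big)^{1/2}\le\sqrt3\,(2+3)<9.$$
By (5.1) and Lemma 4, $\|w^{(2)}\|\le\sqrt2(\sqrt{10}+3)^2$. Therefore
$$\mathbb Ew^2\le55^2. \tag{A.2}$$

**Step 2: reduction to sets of directions.** Let $\Omega\subset\mathbb S^{n-1}$ be nonempty, compact and symmetric, with normalized measure $|\Omega|$. Let $\tau_\Omega$ be the first $j$ for which $E_j$ meets $\Omega$, and put $\mu(\Omega)=\mathbb E\tau_\Omega$. These are the critical load and the threshold, with $s=0$, of the increasing property $\{E:E\cap\Omega\ne\emptyset\}$.

For fixed $n$, let $\lambda$ be the largest number in $(0,1]$ such that
$$|\Omega|\le e^{1-\lambda\mu(\Omega)}\qquad\text{for all such }\Omega. \tag{A.3}$$
It exists, and $\lambda\ge1/n$, because $\mu(\Omega)\le n$. We claim that for every increasing property in $\mathbb R^n$, every $s$ and every $B$ that is not $s$-good,
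$$\mathbb P\{w_B(a_1)\ge x\}\le e^{1-\lambda x}. \tag{A.4}$$

First, if $a\in\operatorname{span}(b_1,\dots,b_k)$, then
$$h(B,b_1,\dots,b_k)\le h(B,a). \tag{A.5}$$
To see this, suppose $(B,a,B')$ is $s$-good, and delete at most $s$ entries from $(B,b_1,\dots,b_k,B')$. If no $b_i$ is deleted, the remaining span contains $a$, and so belongs to $\mathcal P$. If some $b_i$ is deleted, at most $s-1$ entries of $B$ and $B'$ are deleted. The surviving entries of $B$ and $B'$ then arise from $(B,a,B')$ by at most $s$ deletions, so their span belongs to $\mathcal P$. Thus the second list is $s$-good, which proves (A.5).

Now suppose $w_B\ge x$ on $\Omega$. At time $\tau_\Omega$ the span of the new rows contains a point of $\Omega$. The strong Markov property and (A.5) give
$$h(B)\le\mathbb E\tau_\Omega+\mathbb Eh(B,a_1,\dots,a_{\tau_\Omega})\le\mu(\Omega)+h(B)-x.$$
Hence $\mu(\Omega)\ge x$, and $|\Omega|\le e^{1-\lambda x}$. Inner regularity yields (A.4). It remains to bound $\lambda$ below by an absolute constant.

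**Step 3: a lower bound on the hitting probability.** Suppose $|\Omega|=e^{-D}>0$, and let $\psi(a)=\mathbf 1\{a/\|a\|\in\Omega\}$. Gaussian hypercontractivity [20] states that $\mathbb E[\psi(a)\psi(a')]\le(\mathbb E|\psi|^{1+\rho})^{2/(1+\rho)}$ for standard Gaussian vectors $a,a'$ with correlation $\rho\in[0,1]$. Since $\psi$ is even, for either sign of $\rho$ we obtain
$$\mathbb E[\psi(a)\psi(a')]\le e^{-2D/(1+|\rho|)}\le e^{-2D}e^{2D|\rho|}.$$
By (A.1), $\mathbb E(R_j\psi)^2\le2e^{-2D}e^{2D^2/j}$, while $\mathbb ER_j\psi=e^{-D}$. If $R_j\psi>0$ then $E_j$ meets $\Omega$. Cauchy–Schwarz therefore gives
$$\mathbb P\{\tau_\Omega\le j\}\ge\tfrac12e^{-2D^2/j}. \tag{A.6}$$

**Step 4: the bound on $\lambda$ improves itself.** Put $\kappa=220$ and $u=\lambda/4$. For any value function $w$ with $s=0$, (A.2) and (A.4) give
$$\mathbb P\{w\ge x\}\le\min(1,55^2/x^2)^{3/4}\,e^{1/4-ux}.$$
Consequently
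$$\mathbb Ee^{uw}=1+u\int_0^\infty e^{ux}\,\mathbb P\{w>x\}\,dx\le1+165\,e^{1/4}u\le e^{\kappa u}.$$

Let $|\Omega|=e^{-D}>0$ and suppose $\mu:=\mu(\Omega)\ge2\kappa$. Put $j=\lfloor\mu/(2\kappa)\rfloor\ge\mu/(4\kappa)$. Apply (5.2) to $\tau_\Omega$. Chernoff's bound gives $\mathbb P\{\tau_\Omega\le j\}\le e^{-u\mu/2}$, and Markov's inequality gives $\mathbb P\{\tau_\Omega\le j\}\le1/4$. The geometric mean of these two bounds is $\frac12e^{-u\mu/4}$. Comparing with (A.6),
$$D^2\ge\frac{ju\mu}{8}\ge\frac{\lambda\mu^2}{128\kappa}.$$
If instead $\mu(\Omega)<2\kappa$, then trivially $|\Omega|\le e^{1-\mu(\Omega)/(2\kappa)}$. So (A.3) holds with $\lambda$ replaced by
$$\lambda'=\min\Big\{\frac1{2\kappa},\ \sqrt{\frac{\lambda}{128\kappa}}\Big\}.$$
By maximality $\lambda\ge\lambda'$, which implies $\lambda\ge1/(128\kappa)$. With (A.4), this proves the lemma. ∎

### A.3 Proof of Lemma 2

Let $g(a)=\mathbb E[\varphi(M)\mid a_1=a]$, so that
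$$g=\varphi(n)-\sum_{j=1}^{n-1}\Delta_jx_j.$$
We compare $g$ with a nonnegative function to which Lemma 4 applies.

**A nonnegative function.** For $0\le j\le n-1$ define
$$y_j(a)=\mathbb P\{E_{n-j}^\perp\in\mathcal P\mid a_1=a\}.$$
Then $\mathbb Ey_j=p_j$, and Lemma 3 applies to $y_j$ with $n-j$ rows and $\sigma=\sigma_j$. Given $a_1=a$, the space $E_{n-j}^\perp$ is a uniform $j$-dimensional subspace of $a^\perp$. Adding $a$ to it produces a uniform $(j+1)$-dimensional subspace containing $a$. Hence $x_{j+1}\ge y_j$. The even function
$$\pi=\sum_{j=1}^n\Delta_j(x_j-y_{j-1})$$
is therefore nonnegative, and $\mathbb E\pi=\mathbb E\Delta_M\le1$. Note that $x_n=1$ and $y_0=0$.

**The quadratic parts.** The component $f^{(2)}$ is determined linearly by the matrix $\mathbb E[f(a)(aa^T-I)]$. We have $\mathbb E[a_1a_1^T\mid E_j]=(n/j)P_{E_j}$, and for any $j$-dimensional $E$,
$$\frac n{n-j}P_{E^\perp}-I=-\frac j{n-j}\Big(\frac njP_E-I\Big).$$
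It follows that $y_j^{(2)}=-\frac j{n-j}\,x_j^{(2)}$ for $1\le j\le n-1$. Substituting,
$$g^{(2)}+\Big(1-\frac hn\Big)\pi^{(2)}=\sum_{j=1}^{n-1}b_j\,x_j^{(2)}, \tag{A.7}$$
where
$$b_j=\Delta_j\frac{j-h}{n-j}+\Big(1-\frac hn\Big)(\Delta_{j+1}-\Delta_j)\frac j{n-j}.$$

**The error terms.** Put $Q_j=1+(j-h)^2/(j+h)$. For $1\le j\le n-1$,
$$|j-h|\le C\sqrt h\,Q_j,\qquad\frac1j\le\frac{CQ_j}h,\qquad\frac1{n-j}\le\frac{CQ_j}h. \tag{A.8}$$
The first bound follows from $(j-h)^2\le Q_j(2h+|j-h|)$ and $h\ge1$. The second is clear for $j\ge h/2$, and otherwise $Q_j\ge h/6$. The third is clear for $j\le5n/6$, and otherwise $Q_j\ge n/72$ because $h\le2n/3$.

By (5.3), $\sigma_j\le Ce^{-cQ_j}$. The first bound in (A.8) then gives
$$\sum_jQ_j^3\sigma_j\le C\sum_je^{-c|j-h|/\sqrt h}\le C\sqrt h.$$
The hypotheses on $\Delta_j$ and (A.8) give $|b_j|\le CQ_j^2/\sqrt h$. By Lemma 3,
$$\Big\|\sum_jb_jx_j^{(2)}\Big\|\le\sum_j\frac{|b_j|\,\sigma_j}{\sqrt j}\le\frac Ch\sum_jQ_j^3\sigma_j\le\frac C{\sqrt h},$$
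and
$$\|g^{(\ge4)}\|+\|\pi^{(\ge4)}\|\le C\sum_j\sigma_j\Big(\frac1j+\frac1{n-j}\Big)\le\frac C{\sqrt h}.$$

**Conclusion.** Lemma 4 gives $\|\pi^{(2)}\|\le\sqrt2\,\mathbb E\Delta_M+Ch^{-1/4}$. By (A.7),
$$\operatorname{Var}(g)^{1/2}\le\|g^{(2)}\|+\|g^{(\ge4)}\|\le\sqrt2\,(1-h/n)\,\mathbb E\Delta_M+Ch^{-1/4}.\qquad∎$$
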